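\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{What Can Hide a Delay? A Converse Symmetry Theorem for Analytic Systems
and the Uninformative Trajectories of Inertial Spatiotemporal Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The delay between two sensors must often be estimated together with the state and many calibration parameters.
A continuous symmetry of the measurement model is known to make this impossible along some trajectories.
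We prove the converse for every real-analytic system that is driven by a bounded measurable input and observed over a time interval.
Either the delay is locally identifiable, with a H\"older error bound, or the measurement history is analytic in time and, on each compact subinterval, a continuous symmetry changes the delay.
A single nonanalytic instant in the measurements therefore guarantees local identifiability of the delay.
We then determine which motions hide the delay between an inertial measurement unit and a pose sensor when the extrinsic transformation, the map frame, and constant biases are also unknown.
For a metric sensor and an unknown gravity vector, these motions form exactly three explicit families.
For a monocular sensor with unknown scale and known gravity magnitude, they lie in six families.
This second list is exact except when a fixed rotation axis or precession axis is horizontal, or the two axes of a precession are perpendicular.
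The usual Jacobian test is not exact, since it also rejects motions along which the delay is identifiable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An aided inertial navigation system corrects the drift of an inertial measurement unit (IMU) with a second sensor, such as a camera or a lidar.
The two data streams are usually offset in time.
Many estimators recover this delay online, along with the IMU biases and the rigid transformation between the sensors~\cite{LiMourikis,Yang2019,Yang2023}.
Whether they can succeed depends on how the vehicle moves.

Kelly, Kyaw, and Giamou~\cite{KKG} recently gave a geometric reason for failure.
When a trajectory has a constant generator in the Galilean Lie algebra, a continuous symmetry trades the delay against the initial condition.
They also proved a partial converse, which assumes full-state measurements, fixed biases, and a continuous family of indistinguishable parameters.
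They left open necessity for partial measurements, and proposed relative (SLAM-type) measurements and full spatiotemporal calibration as future work.
Necessity is what a system designer needs, because avoiding a list of bad motions gives no guarantee unless the list is complete.

In this paper, we ask two questions.
Is a continuous symmetry the only way in which a delay can fail to be locally identifiable?
And which motions have such a symmetry when the spatial calibration is unknown as well?

Theorem~\ref{thm:converse} answers the first question for all real-analytic systems with continuous-time measurements.
Either the delay error is locally bounded by a power of the output misfit, or the measurement history is analytic and an analytic curve of indistinguishable parameters changes the delay.
The input need only be bounded and measurable.
No rank condition is imposed, and no other parameter has to be identifiable.
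The difficulty is that a delay enters through the time argument of a possibly rough signal, so the output is not known in advance to depend analytically, or even smoothly, on the unknowns.

Theorem~\ref{thm:classification} addresses the second question for a sensor that reports its pose in an unknown map frame, with unknown extrinsics and unknown constant biases.
We assume that the scale or the gravity magnitude is known.
With known scale and unknown gravity, the uninformative trajectories form exactly three families.
With unknown scale, two of these families grow and three more appear.
When gravity is known, the lists still contain every uninformative trajectory, and every listed trajectory is uninformative unless its rotation is \emph{borderline} (Definition~\ref{def:borderline}).

Section~\ref{sec:background} discusses earlier work.
Section~\ref{sec:symmetry} proves the converse theorem.
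Section~\ref{sec:model} sets up the calibration problem, and Section~\ref{sec:uninformative} classifies its uninformative trajectories.
Section~\ref{sec:conclusion} describes what remains open.

\section{Background and Related Work}
\label{sec:background}

For delay-free systems, the link between unobservability and continuous symmetry comes from the observability rank condition~\cite{HermannKrener}, and was developed for calibration by Martinelli~\cite{Martinelli}.
Anguelova and Wennberg~\cite{Anguelova} gave algebraic criteria for the identifiability of delays.
These results concern a model with freely chosen inputs.
Like~\cite{KKG} and its companion report~\cite{KellyReport}, we study one given input history.
Estimator design for unknown delays is a separate question~\cite{Question,Delama,KellyWindow}.

The closest work on camera--IMU calibration is that of Li and Mourikis~\cite{LiMourikis}.
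They used a first-order analysis to prove that the delay is locally identifiable outside a set of motions described by differential equations.
The gyroscope condition $\dot\omega=k\times\omega+c$, which all of our families satisfy, is due to them.
Yang et al.~\cite{Yang2019,Yang2023} found particular degenerate motions from the nullspace of the linearized model.
A singular Jacobian does not imply unidentifiability, however, as noted in~\cite{KellyReport}.
We solve the nonlinear indistinguishability equations, an approach used without delays by Hernandez, Tsotsos, and Soatto~\cite{Hernandez}.
We know of no earlier exact classification for the delay with unknown extrinsics and biases.

Our proofs borrow three classical ideas.
Averaging against test functions is a standard way to gain regularity in functional equations~\cite{Jarai}.
Sussmann~\cite{Sussmann} used subanalytic stratification to obtain regularity for analytic systems with measurable controls.
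Finally, a function whose translates span a finite-dimensional space is an exponential polynomial, a fact that goes back to Levi-Civita (see~\cite{Anselone}).

\section{Identifiability and Symmetry}
\label{sec:symmetry}

We study the system
\begin{equation}
\label{eq:system}
\dot X(t)=f\bigl(X(t),u(t),\theta\bigr),\qquad X(0)=X_0,\qquad
Y(t)=h\bigl(X(t-\tau),\theta\bigr).
\end{equation}
The state $X$ and the constant parameter $\theta$ lie on finite-dimensional real-analytic manifolds.
The maps $f$ and $h$ are real analytic, and $u$ and $Y$ take values in Euclidean spaces.
The known input $u$ is bounded and measurable.
The delay lies in $(0,\tau_{\rm u})$, and $Y$ is observed without noise on $[t_{\rm s},t_{\rm s}+T]$, where $t_{\rm s}\ge\tau_{\rm u}$.

Write $p=(X_0,\theta)$, and admit those $p$ for which the solution exists on $[0,t_{\rm s}+T]$.
Let $H_p(t)=h(X(t),\theta)$ be the undelayed output.
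The map $p\mapsto H_p$ is analytic with values in the space of continuous functions, because in local charts the Picard iterates converge uniformly for nearby complex $p$.
As a function of $t$, $H_p$ is in general only Lipschitz.

\subsection{Distinguishability and Identifiability}

Let $(p^\star,\tau)$ be the true tuple.
Put $y=H_{p^\star}$ and $y_\alpha(t)=y(t+\alpha)$, and let $I=(t_{\rm s}-\tau,\,t_{\rm s}+T-\tau)$ be the delayed observation interval.
The tuple $(p,\tau+\alpha)$ predicts the true measurement at time $t+\tau+\alpha$ exactly when $H_p(t)=y_\alpha(t)$.
For a compact interval $J\subset I$ of positive length and for small $\alpha$, define the misfit
\[
E_J(p,\alpha)=\|H_p-y_\alpha\|_{L^2(J)}.
\]

\begin{definition}[Informative trajectory]
The delay is \emph{locally identifiable} on $J$ if, for $(p,\alpha)$ near $(p^\star,0)$, the equation $E_J(p,\alpha)=0$ implies $\alpha=0$.
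The trajectory is \emph{informative} if this holds for some $J$, and \emph{uninformative} otherwise.
\end{definition}

Along an informative trajectory, the full measurement history determines the delay locally.
Using compact subintervals only discards information that a shift would bring in from outside $I$.
The definition concerns the delay alone, so gauge freedoms in $p$ are allowed.

\subsection{Subanalytic Sets}

Call a set or map \emph{definable} if it is globally subanalytic.
This class contains the restrictions to closed balls of functions analytic near those balls.
It is closed under finite unions, complements, products, and projections, and hence under taking closures, distances, derivatives, and minima.
We use the following facts~\cite{DriesMiller,BierstoneMilman}, of which the last is a consequence of~\cite{Frisch}.
\begin{itemize}
\item[(F1)] A definable surjection has a definable section.
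\item[(F2)] The domain of a definable map is a finite union of definable connected analytic submanifolds, called cells, on each of which the map is analytic. For a nonempty definable set $W$, the frontier $\partial W=\overline W\setminus W$ has smaller dimension than $W$.
\item[(F3)] A definable function of $\alpha>0$ has a convergent Puiseux expansion for small $\alpha$.
\item[(F4)] If $F$ and $G$ are continuous and definable on a compact set, and $G=0$ wherever $F=0$, then $|G|\le C|F|^\kappa$ for some $C,\kappa>0$.
\item[(F5)] If $z$ lies in the closure of a definable set $Z$, there is an analytic curve $z(\rho)$, defined for $\rho$ near zero, with $z(0)=z$ and $z(\rho)\in Z$ for $\rho>0$.
\item[(F6)] If a family of functions is analytic on a fixed neighbourhood of a compact set, then a finite subfamily has the same common zeros in that set.
\end{itemize}

\subsection{Continuous Symmetries}

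\begin{theorem}[Unidentifiability implies symmetry]
\label{thm:converse}
For the analytic system \eqref{eq:system} with a bounded measurable input, exactly one of the following holds.
\begin{itemize}
\item[(a)] There are a compact interval $J\subset I$ and an integer $N\ge1$ such that $E_J(p,\alpha)\ge|\alpha|^N$ for all $(p,\alpha)$ near $(p^\star,0)$.
\item[(b)] The output $y$ is analytic on $I$. For every compact interval $J\subset I$, there is an analytic curve $(p(\rho),\alpha(\rho))$ through $(p^\star,0)$, with $\alpha(\rho)$ nonconstant, along which $E_J=0$.
\end{itemize}
The trajectory is informative in case (a) and uninformative in case (b).
\end{theorem}

\begin{proof}
The alternatives are clearly exclusive.
Suppose that (a) fails, and fix $J$.
There are $(p_n,\alpha_n)\to(p^\star,0)$ with $E_J(p_n,\alpha_n)<|\alpha_n|^n$.
Write $O(\alpha^\infty)$ for a quantity that is $O(\alpha^N)$ for every $N$.
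We use only that $H_p$ is an analytic family of continuous functions.
After passing to a subsequence and reflecting time if necessary, we may therefore assume that
\begin{equation}
\label{eq:flat}
\alpha_n>0,\qquad \|H_{p_n}-y_{\alpha_n}\|=O(\alpha_n^\infty).
\end{equation}
Norms and inner products of functions are those of $L^2(J)$.
Steps 1--4 show that $y$ is analytic in the interior of $J$.

\emph{Step 1: finitely many coordinates.}
Let $K$ be a small closed coordinate ball about $p^\star$.
A test function is a smooth function supported in the interior of $J$.
Apply (F6) to the functions $\langle H_p-H_q,\varphi\rangle$ on $K\times K$, where $\varphi$ ranges over all test functions.
This gives $\varphi_1,\dots,\varphi_L$ such that the linear map
\[
\pi w=\bigl(\langle w,\varphi_1\rangle,\dots,\langle w,\varphi_L\rangle\bigr)
\]
is injective on $\{H_p:p\in K\}$.
The set $S=\{\pi H_p:p\in K\}$ is compact and definable.
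Choose a definable section $\sigma:S\to K$ and put $G_z=H_{\sigma(z)}$, so that $\pi G_z=z$.
Applying (F4) to the analytic functions $\|H_p-H_q\|^2$ and $|\pi H_p-\pi H_q|^2$ gives
\begin{equation}
\label{eq:holder}
\|G_z-G_{z'}\|\le C|z-z'|^\kappa\qquad(z,z'\in S).
\end{equation}
The curve $c(\alpha)=\pi y_\alpha$ is smooth, because derivatives in $\alpha$ can be moved onto the test functions.

\emph{Step 2: a cell of least dimension.}
Say that a smooth curve $b$ \emph{clings} to a definable set $Z$ if $\dist(b(\alpha),Z)=O(\alpha^\infty)$ as $\alpha\downarrow0$.
If it does not cling, then
\begin{equation}
\label{eq:gap}
\dist(b(\alpha),Z)\ge\alpha^N\quad\text{for some $N$ and all small $\alpha>0$.}
\end{equation}
This is trivial for empty $Z$.
Otherwise, let $b_N$ be the Taylor polynomial of $b$ of degree $N$.
By (F3), $\dist(b_N(\alpha),Z)-2\alpha^N$ has constant sign for small $\alpha>0$.
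If it is nonnegative for some $N$, then \eqref{eq:gap} holds.
If it is negative for every $N$, then $b$ clings.

It follows that clinging can be tested along one sequence, and that a curve clinging to a finite union clings to one of its members.
By \eqref{eq:flat}, $c$ clings to $S$.
Choose a definable $W\subset S$ of least dimension to which $c$ clings.
By (F2), we may take $W$ to be a cell on which $\sigma$ is analytic.
Minimality and \eqref{eq:gap} give $N_0$ and $\epsilon>0$ such that
\begin{equation}
\label{eq:frontier}
\dist(c(\alpha),\partial W)\ge\alpha^{N_0}\qquad(0<\alpha\le2\epsilon).
\end{equation}

\emph{Step 3: time translation is a flow on $W$.}
Fix any test function $\varphi$, and put $\pi_+w=(\pi w,\langle w,\varphi\rangle)$.
The set $W_+=\{\pi_+G_z:z\in W\}$ is the graph of an analytic function on $W$.
Time derivatives are taken in the sense of distributions, so that $\Lambda w=(\pi_+w,\pi_+\dot w)$ is a bounded linear map on $L^2(J)$.
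Let $\eta(z)$ be the squared distance from $\pi_+\dot G_z$ to the tangent space of $W_+$ at $\pi_+G_z$.
The function $\eta$ is analytic and definable on $W$.
We claim that it vanishes.

By \eqref{eq:flat}, the smooth curve $\Lambda y_\alpha$ clings to $\{\Lambda G_z:z\in S\}$.
Since $c$ clings to $W$, \eqref{eq:holder} shows that $\Lambda y_\alpha$ also clings to $\{\Lambda G_z:z\in W\}$.
Fix an integer $j\ge1$.
Using (F1) to select points of this last set close to the Taylor polynomial of $\Lambda y_\alpha$ of degree $j$, we obtain a definable curve $z(\alpha)\in W$ with
\[
\Lambda G_{z(\alpha)}=\Lambda y_\alpha+O(\alpha^{j+1}).
\]
The Puiseux expansion of the left side can be differentiated term by term.
Hence
\[
\frac{d}{d\alpha}\pi_+G_{z(\alpha)}=\pi_+\dot y_\alpha+O(\alpha^j)=\pi_+\dot G_{z(\alpha)}+O(\alpha^j).
\]
The left side is tangent to $W_+$, so $\eta(z(\alpha))=O(\alpha^{2j})$.

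Suppose that $\eta$ is not identically zero.
Since $W$ is connected, $Z=\eta^{-1}(0)\cup\partial W$ has smaller dimension than $W$.
Thus $\dist(c(\alpha),Z)\ge\alpha^{N_1}$ for some $N_1$ and all small $\alpha>0$.
For $j\ge N_1$ and small $\alpha$, the point $z(\alpha)$ lies in the compact set
\[
\{z\in W:\dist(z,Z)\ge\tfrac12\alpha^{N_1}\}.
\]
The minimum of $\eta$ on this set is a positive definable function of $\alpha$.
By (F3), it is at least $\alpha^{N_2}$ for small $\alpha$, with $N_2$ independent of $j$.
Taking $2j>N_2$ gives a contradiction, which proves the claim.

Therefore $V(z)=\pi\dot G_z$ is an analytic vector field tangent to $W$.
It does not depend on $\varphi$, and its local flow $\psi_\beta$ satisfies
\[
\frac{d}{d\beta}\langle G_{\psi_\beta z},\varphi\rangle=\langle\dot G_{\psi_\beta z},\varphi\rangle
\]
for every test function $\varphi$.
This is the transport equation, so
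\begin{equation}
\label{eq:transport}
G_{\psi_\beta z}(t)=G_z(t+\beta)\qquad(t,\ t+\beta\in J)
\end{equation}
for as long as the flow exists.
The left side is analytic in $\beta$.
Hence $G_z$ is analytic in the interior of $J$ for every $z\in W$.

\emph{Step 4: translates of $y$ lie in the cell.}
Choose $z_n\in W$ with $|z_n-c(\alpha_n)|=O(\alpha_n^\infty)$.
By \eqref{eq:flat} and \eqref{eq:holder},
\[
\delta_n=\|G_{z_n}-y_{\alpha_n}\|=O(\alpha_n^\infty).
\]
Decrease $\epsilon$ so that $\operatorname{supp}\varphi_i+[0,\epsilon]\subset J$ for all $i$.
While $0\le\beta\le\epsilon$ and the flow from $z_n$ exists, \eqref{eq:transport} gives
\[
|\psi_\beta z_n-c(\alpha_n+\beta)|\le C'\delta_n,
\]
where $C'$ depends only on the $\varphi_i$.
For large $n$, \eqref{eq:frontier} then keeps the flow at distance at least $\frac12\alpha_n^{N_0}$ from $\partial W$.
It stays in a compact subset of $W$, and so it exists on all of $[0,\epsilon]$.

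Fix $\beta\in(0,\epsilon]$ and let $n\to\infty$.
Then $\psi_\beta z_n\to c(\beta)$, and $c(\beta)\in W$ by \eqref{eq:frontier}.
Equations \eqref{eq:holder} and \eqref{eq:transport} give $G_{c(\beta)}=y_\beta$ on $J\cap(J-\beta)$.
By Step 3, $y$ is analytic in the interior of $J\cap(J+\beta)$.
Letting $\beta\downarrow0$ covers the interior of $J$.

\emph{Step 5: the symmetry.}
Since $J$ was arbitrary, $y$ is analytic on $I$.
For each $J$, the function $E_J^2$ is now analytic near $(p^\star,0)$.
If its zeros in some small closed ball all had $\alpha=0$, then (F4) would give (a).
Hence $(p^\star,0)$ is in the closure of $\{E_J=0,\ \alpha\ne0\}$, and (F5) supplies the curve.
By analyticity, $E_J$ vanishes on the curve for negative $\rho$ as well.
\end{proof}

Translation along the curve in (b), taken in a chart, is a continuous symmetry in the sense of~\cite[Theorem 1]{KKG}, on a subinterval of the observations.
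In case (a), a nearby tuple that fits the measurements to within $\delta$ has a delay error of at most $\delta^{1/N}$.

\begin{corollary}[One nonanalytic instant suffices]
\label{cor:nonanalytic}
If the output $Y$ of \eqref{eq:system} fails to be analytic at some interior observation time, then (a) holds.
Moreover, the tuples in any compact admissible set that reproduce $Y$ have only finitely many distinct delays.
\end{corollary}

\begin{proof}
The first statement is immediate.
If the second failed, tuples with distinct delays would converge to a tuple that reproduces $Y$.
Alternative (a) would fail at that tuple, so $Y$ would be analytic.
\end{proof}

For example, it is enough that the measurements are constant for a while and then change.

Analyticity of the model cannot be weakened to smoothness.
Take $\dot X=u-\theta$ with $u(t)=t$, true value $\theta=0$, and $h=(X,\chi(\theta))$.
A shift $\alpha$ is consistent with the data exactly when $\chi(-\alpha)=\chi(0)$.
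If $\chi$ is smooth with zero set $\{0,1,\frac12,\frac13,\dots\}$, then neither alternative holds.
The choice $\chi(\theta)=\theta^N$ shows that the exponent in (a) can be arbitrarily large.

\section{Aided Navigation with Unknown Calibration}
\label{sec:model}

We now apply Theorem~\ref{thm:converse} to full spatiotemporal calibration.

\subsection{Kinematics and Aiding Measurements}

As in~\cite{KKG}, let $\omega=\omega_{\rm m}-b_\omega$ and $s=a_{\rm m}-b_{\rm a}$ be the bias-corrected angular rate and specific force.
The IMU readings $\omega_{\rm m}$ and $a_{\rm m}$ are bounded and measurable, and the biases are constant.
The orientation, velocity, and position obey
\[
\dot C=C\omega^\wedge,\qquad \dot v=Cs+g,\qquad \dot r=v,
\]
where $\omega^\wedge x=\omega\times x$ and $g\ne0$ is gravity.
The aiding sensor reports its own pose in a map frame,
\begin{equation}
\label{eq:pose}
Y(t)=\bigl(ACQ,\ \kappa A(r+C\ell)+o\bigr)\big|_{t-\tau}.
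\end{equation}
Here $Q\in\mathrm{SO}(3)$ and $\ell\in\R^3$ are the extrinsic rotation and the lever arm.
The pair $(A,o)\in\mathrm{SO}(3)\times\R^3$ places the map frame, and $\kappa>0$ is its scale.
The delay, the initial condition, both biases, and $Q,\ell,A,o$ are always unknown.
We consider three models:
\begin{itemize}
\item[(M1)] the scale is known and the gravity vector is unknown;
\item[(M2)] the scale and gravity are both known;
\item[(M3)] the scale is unknown and gravity is known.
\end{itemize}
Because $A$ is unknown, knowing gravity amounts to knowing its magnitude.
The first two models describe stereo, lidar, and target-based systems.
The third describes a monocular camera in a scene rich enough to determine its motion up to a similarity.

\subsection{The Shift Equations}

We write $F\equiv G$ when two functions of time differ by a constant vector.
Define
\[
M=C^\T\ddot C=\dot\omega^\wedge+(\omega^\wedge)^2.
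\]
An \emph{exponential polynomial} is a finite sum of terms $t^je^{\zeta t}$, $\zeta\in\Cx$, with constant coefficients.

\begin{lemma}[Shift equations]
\label{lem:shift}
Along an uninformative trajectory, $\omega$ and $s$ agree almost everywhere on $I$ with exponential polynomials.
Extend these to $\R$, and extend $C$ by its kinematics.
For every $\alpha$ in an interval with endpoint zero, there are $P\in\mathrm{SO}(3)$, $\lambda>0$, and $m,\gamma\in\R^3$ such that
\begin{align}
\omega(t+\alpha)&\equiv P\omega(t),\label{eq:gyro}\\
s(t+\alpha)&\equiv P\bigl[\lambda s(t)+M(t)m+C(t)^\T\gamma\bigr],\label{eq:accel}
\end{align}
subject to
\begin{equation}
\label{eq:constraint}
\lambda=1\ \text{ if the scale is known},\qquad
|\lambda g-\gamma|=|g|\ \text{ if gravity is known}.
\end{equation}
The coefficients $(P,\lambda,m,\gamma)$ are continuous in $\alpha$, analytic for $\alpha\ne0$, and equal to $(\mathbf I,1,0,0)$ at $\alpha=0$.

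Conversely, suppose that $\omega$ and $s$ are analytic on $I$, and that \eqref{eq:gyro}--\eqref{eq:constraint} hold on $I\cap(I-\alpha)$ for a sequence of nonzero $\alpha\to0$, with $(P,\lambda,m,\gamma)\to(\mathbf I,1,0,0)$.
Then the trajectory is uninformative.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:converse}, the measured pose is analytic on $I$.
So are $C$ and $r$, and hence $\omega$ and $s$ after a change on a null set.
Parameterize one half of the curve in (b) by its delay $\tau-\alpha$, and mark its parameters with a tilde.
Equality of the outputs \eqref{eq:pose} means that
\begin{equation}
\label{eq:alternative}
\tilde C(t+\alpha)=BC(t)P^\T,\qquad
\tilde r(t+\alpha)\equiv B\bigl[\lambda r(t)+C(t)m\bigr],
\end{equation}
where $B=\tilde A^\T A$, $P=\tilde QQ^\T$, $\lambda=\kappa/\tilde\kappa$, and $m=\lambda\ell-P^\T\tilde\ell$.
Differentiate the first relation once and the second twice.
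Both tuples use the same IMU readings, so $\tilde\omega\equiv\omega$ and $\tilde s\equiv s$.
We obtain \eqref{eq:gyro} and \eqref{eq:accel} on a fixed time interval, with $\gamma=\lambda g-B^\T\tilde g$.
This also gives \eqref{eq:constraint}.

The right sides of \eqref{eq:gyro} and \eqref{eq:accel} lie in a finite-dimensional space of functions that does not depend on $\alpha$.
Differentiating the left sides in $\alpha$ at zero puts every derivative of $\omega$ and $s$ in this space.
They therefore satisfy linear differential equations with constant coefficients, and are exponential polynomials.
The identities extend to all $t$ by analyticity.

For the converse, choose $B\to\mathbf I$ and admissible $\tilde g\to g$ with $B^\T\tilde g=\lambda g-\gamma$, which \eqref{eq:constraint} permits.
Solve the relations following \eqref{eq:alternative} for $\tilde A,\tilde Q,\tilde\kappa,\tilde\ell$, and put $\tilde o=o$.
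Given $J$, define $\tilde C$ and $\tilde r$ on $J$ by \eqref{eq:alternative}, with zero additive constant.
They give the same output.
They also satisfy the kinematics for the same IMU readings, once the biases absorb the constants in \eqref{eq:gyro} and \eqref{eq:accel}.
These constants tend to zero with $\alpha$.
Integrating backward to time zero gives initial conditions that converge to the true one.
\end{proof}

\section{Uninformative Trajectories}
\label{sec:uninformative}

\subsection{Classification}

The families below are conditions on the motion over $I$.
The quantities $\mu,\beta\in\R$ and $k,m_0,\gamma_0,\omega_0,\omega_1,q_1,q_2\in\R^3$ are constant.
The origin of time may be placed anywhere, including outside $I$.
The dot product is extended bilinearly to $\Cx^3$.

\begin{itemize}
\setlength{\itemsep}{3pt}
\item[I.] \emph{Screw.} $\dot\omega\equiv k\times\omega$ and $\dot s\equiv k\times s+\mu s$. Here $\mu=0$ unless $\omega$ stays on a line through the origin.
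\item[II.] \emph{Precession.} $\dot\omega=k\times\omega$ and $\dot s\equiv k\times s+\mu s+Mm_0+C^\T\gamma_0$.
\item[III.] \emph{Skew ramp.} $\omega=\omega_0+t\omega_1$ with $\omega_0\times\omega_1\ne0$, and $\dot s\equiv Mm_0$ with $m_0\in\spn\{\omega_0,\omega_1\}$.
\item[IV.] \emph{Spin-up.} $\omega=t\omega_1$ with $\omega_1\ne0$, and $s\equiv tq_1+t^2q_2$ with $q_1,q_2\perp\omega_1$ and $q_1\ne0$.
\item[V.] \emph{Resonance.} $\omega$ is constant, $\nu=|\omega|>0$, and $s\equiv\re(ze^{i\nu t})$, where $z\in\Cx^3$ satisfies $z\times\bar z\ne0$ and $n\cdot z\ne0$. Here $n\in\Cx^3$ is a unit vector with $\omega\times n=-i\nu n$.
\item[VI.] \emph{Weave.} $\omega=-\frac12k+\beta\cos(\frac12|k|t)\,x$ and $s\equiv w$, with $k$ and $\beta$ nonzero. The vectors $x(t)$ and $w(t)$ are linearly independent and perpendicular to $k$, and
\[
\dot x=\tfrac12k\times x,\quad \dot w=\tfrac12k\times w,\quad |x|=1,\quad |w|=|g|,\quad w\cdot x=-g\cdot Cx.
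\]
\end{itemize}

Two kinds of rotation have an axis that is fixed in space.
If $\omega$ is not identically zero and stays parallel to a constant unit vector $e$, then the axis $a=Ce$ is constant.
If $\dot\omega=k\times\omega\ne0$, then the rotation is a regular precession, and its axis $a=C(\omega+k)$ is constant.

\begin{definition}[Borderline rotation]
\label{def:borderline}
A rotation is \emph{borderline} if it is of one of these two kinds and $a\cdot g=0$, or if it is of the second kind and $k\cdot(\omega+k)=0$.
\end{definition}

\begin{theorem}[Uninformative trajectories of spatiotemporal calibration]
\label{thm:classification}
Consider the measurements \eqref{eq:pose} with bounded measurable IMU readings.
\begin{enumerate}
\item In model (M1), a trajectory is uninformative if and only if it belongs to family I or II with $\mu=0$, or to family III.
\item In model (M2), the same condition is necessary. It is sufficient if the rotation is not borderline.
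\item In model (M3), every uninformative trajectory belongs to one of the families I--VI. Every member of these families whose rotation is not borderline is uninformative.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Preliminary Lemmas}

Define the finite-dimensional spaces of functions
\[
\cN_0=\{Mm+b:m,b\in\R^3\},\qquad \cN=\cN_0+\{C^\T\gamma:\gamma\in\R^3\}.
\]
For a given $k$, put $D=\frac{d}{dt}-k^\wedge$.
On exponential polynomials, $(e^{\alpha D}s)(t)=e^{-\alpha k^\wedge}s(t+\alpha)$.
Suppose that $P=e^{\alpha k^\wedge}$ and $\lambda=e^{\mu\alpha}$.
Then \eqref{eq:accel} says that $e^{\alpha(D-\mu)}s-s\in\cN$, and differentiation at $\alpha=0$ gives
\begin{equation}
\label{eq:powers}
(D-\mu)^js\in\cN\qquad\text{for all }j\ge1.
\end{equation}
If $C^\T\gamma$ is constant in time for every $\alpha$, then \eqref{eq:powers} holds with $\cN_0$ in place of $\cN$.

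\begin{lemma}[Self-similar curves]
\label{lem:similar}
Let $w$ be a nonzero analytic curve in $\R^3$ with $w(t+\alpha)=\lambda Pw(t)$, where $\lambda$ and $P$ depend on $\alpha$ as in Lemma~\ref{lem:shift}.
Then $\dot w=k\times w+\mu w$ for some constants $k$ and $\mu$, and $\lambda=e^{\mu\alpha}$.
If the values of $w$ span at least a plane, then $P=e^{\alpha k^\wedge}$.
Otherwise $w=e^{\mu t}w_0$ and $P$ is a rotation about $w_0$.
\end{lemma}

\begin{proof}
Differentiate in $\alpha$ at one interior point, and put $\mu=\lambda'/\lambda$ and $k^\wedge=P'P^\T$ there.
This gives the differential equation, so $\lambda Pw(t)=e^{\mu\alpha}e^{\alpha k^\wedge}w(t)$ for all $t$ and $\alpha$.
Taking norms determines $\lambda$.
A rotation is determined by its action on a plane.
If $w$ stays on a line, then $k\times w$ is both parallel and perpendicular to it, and so vanishes.
\end{proof}

If $\omega$ is nonconstant, we apply the lemma to $\dot\omega$, using \eqref{eq:gyro}.
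We may take $k=0$ when $\dot\omega$ is constant.
With $\nu=|k|$, we obtain
\begin{equation}
\label{eq:helix}
\omega=\omega_0+t\omega_1+\Omega e^{i\nu t}+\bar\Omega e^{-i\nu t},\qquad
k\times\omega_1=0,\quad k\times\Omega=i\nu\Omega.
\end{equation}
Here $\Omega\ne0$ exactly when $\dot\omega$ spans at least a plane, and $\Omega\cdot\Omega=\Omega\cdot k=0$.
The vector $c=D\omega=\omega_1-k\times\omega_0$ is constant.

\begin{lemma}[Gravity terms]
\label{lem:gravity}
Let $\omega$ be nonconstant and of the form \eqref{eq:helix}, with $c\ne0$.
Suppose that $x=C^\T\gamma$ is an exponential polynomial, where $|\gamma|=1$.
If $\omega_1\ne0$, then $x$ is constant and $\omega$ is parallel to it.
If $\omega_1=0$, then $x$ is unique up to sign, and $\omega$ and $x$ have the form given in family VI.
\end{lemma}

\begin{proof}
Since $x$ is bounded on $\R$, it is a finite sum $\sum x_\sigma e^{i\sigma t}$ with real frequencies.
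It satisfies $\dot x+\omega\times x=0$.
The terms with a factor $t$ give $\omega_1\times x=0$, which proves the first assertion.

Let $\omega_1=0$.
Then $\Omega\ne0$, and $c\ne0$ implies $\omega_0\cdot\Omega\ne0$.
Consider any nonzero complex solution of the same differential equation that is a finite sum of this form, and let $\sigma$ be its largest frequency.
The coefficients at the frequencies $\sigma+\nu$ and $\sigma$ give, in turn,
\[
x_\sigma=\rho\Omega,\qquad x_{\sigma-\nu}=\rho(\omega_0+\sigma k/\nu)+\rho'\Omega,
\]
for scalars $\rho\ne0$ and $\rho'$.
The coefficient at the frequency $\sigma-\nu$ is
\[
i(\sigma-\nu)x_{\sigma-\nu}+\omega_0\times x_{\sigma-\nu}+\Omega\times x_{\sigma-2\nu}+\bar\Omega\times x_\sigma=0.
\]
Its dot product with $\Omega$ is $i\rho(2\sigma-\nu)\,\omega_0\cdot\Omega=0$, so $\sigma=\nu/2$.
By conjugation, the smallest frequency is $-\nu/2$.
The terms in each frequency class modulo $\nu$ form a solution by themselves, so no other frequency occurs.
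A solution is determined by $\rho$, and therefore a real unit solution is unique up to sign.

We now have $x=2\re(\rho\Omega e^{i\nu t/2})$, so $x\perp k$ and $\dot x=\frac12k\times x$.
It follows that $(\omega+\frac12k)\times x=0$, or $\omega=-\frac12k+(\omega\cdot x)x$.
Since $\Omega\cdot\Omega=0$, the function $\omega\cdot x$ is a sinusoid of frequency $\nu/2$.
\end{proof}

\begin{lemma}[Lever-arm terms]
\label{lem:lever}
Let $\omega$ have the form \eqref{eq:helix}, with $\Omega\ne0$ and $c\ne0$.
If $D(Mm)\in\cN_0$, then $m=0$.
\end{lemma}

\begin{proof}
The operator $D$ is a derivation of the cross product, with $D\omega=c$ and $D\dot\omega=0$.
Hence $D(Mm)=L(\omega)-M(k\times m)$, where
\[
L(x)=(c\cdot m)x+(x\cdot m)c-2(c\cdot x)m.
\]
The hypothesis gives $L(\omega)\equiv Mm'$ for some $m'\in\R^3$.
The coefficient of $e^{2i\nu t}$ gives $\Omega\cdot m'=0$, so $m'$ is parallel to $k$.
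The terms containing $e^{i\nu t}$ then give
\begin{equation}
\label{eq:lever}
L(\Omega)=\bigl((k+\omega_0+t\omega_1)\cdot m'\bigr)\Omega-2(\omega_0\cdot\Omega)m'.
\end{equation}

If $\omega_1\ne0$, the term in $t$ forces $m'=0$.
Then $L$ vanishes on $\omega_1$, $\Omega$, and $\bar\Omega$, so $L=0$.
Its trace is $2c\cdot m$, and therefore $0=L(c)=-2|c|^2m$.

If $\omega_1=0$, then $c\perp k$ and $c\cdot\Omega=i\nu\,\omega_0\cdot\Omega\ne0$.
The dot product of \eqref{eq:lever} with $\Omega$ gives $m\cdot\Omega=0$, so $m$ is parallel to $k$.
The component of \eqref{eq:lever} along $k$ now reads $i\nu m=m'$.
Both vectors are real, so $m=0$.
\end{proof}

\subsection{Necessity}

Suppose that the trajectory is uninformative, and take the coefficients from Lemma~\ref{lem:shift}.
In all three models, $\gamma=0$ implies $\lambda=1$.
Below, a nonzero $\mu$ and the families IV--VI arise only when $\lambda$ is nonconstant.
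The argument therefore proves necessity for all three models at once.

\medskip
\emph{Case 1: $\dot\omega$ spans at least a plane.}
By Lemma~\ref{lem:similar}, $P=e^{\alpha k^\wedge}$.
If $c=0$, we differentiate the relation $e^{\alpha D}s\in\R s+\cN$ at zero and obtain family II.
When $\lambda=1$, we differentiate $e^{\alpha D}s-s\in\cN$ instead and obtain $\mu=0$.

Let $c\ne0$.
If $\gamma=0$ for all $\alpha$, then $\lambda=1$, and \eqref{eq:powers} gives $Ds,D^2s\in\cN_0$.
By Lemma~\ref{lem:lever}, $Ds$ is constant, which is family I.

Otherwise, note that $C^\T\gamma$ is an exponential polynomial by \eqref{eq:accel}.
Since $\omega$ does not stay on a line, Lemma~\ref{lem:gravity} gives the rotation in family VI, and $C^\T\gamma=\rho x$ with $\rho=\rho(\alpha)$ real and not identically zero.
Write $s=w+s_*$, where $s_*$ collects the terms with exponents in $i\nu\mathbb Z$.
Elements of $\cN_0$ have only such exponents, and $x$ has none, so \eqref{eq:accel} splits into
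\begin{equation}
\label{eq:split}
e^{\alpha D}w=\lambda w+\rho x,\qquad e^{\alpha D}s_*-\lambda s_*\in\cN_0.
\end{equation}
The span of the functions $e^{\alpha D}w$ is $D$-invariant and equals $\spn\{w,x\}$.
It contains $Dx=-\frac12k\times x$.
Hence $w$ is a constant linear combination of $x$ and $k\times x$, independent of $x$, and $e^{\alpha D}w=e^{-\alpha k^\wedge/2}w$.
It follows that $\lambda$ is a nonzero sinusoid in $\alpha$ of frequency $\nu/2$, and that $(\lambda,\rho)$ traces an arc of the ellipse $|\lambda w+\rho x|=|w|$.

The model must therefore be (M3), and $|\lambda g-\rho Cx|=|g|$ on the same arc.
The quadratic forms $|\lambda w+\rho x|^2/|w|^2$ and $|\lambda g-\rho Cx|^2/|g|^2$ then coincide.
This gives $|w|=|g|$ and $w\cdot x=-g\cdot Cx$.
Finally, as a function of $\alpha$, $e^{\alpha D}s_*$ has exponents in $i\nu\mathbb Z$, while $\lambda s_*$ has exponents $\pm i\nu/2$.
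By \eqref{eq:split}, each vanishes modulo $\cN_0$.
Thus $s_*,Ds_*\in\cN_0$, and $s_*$ is constant by Lemma~\ref{lem:lever}.
This is family VI.

\medskip
\emph{Case 2: $\dot\omega$ is a nonzero constant.}
Choose the body axes and the origin of time so that $\omega=(d_0,0,d_1t)$, with $d_1\ne0$.
Then $P$ is a rotation about the third axis through a continuous angle $\vartheta(\alpha)$, with $\vartheta(0)=0$.
By Lemma~\ref{lem:gravity}, $C^\T\gamma$ is constant in time.
If $d_0\ne0$, the same lemma gives $\gamma=0$, and so $\lambda=1$.

Identify $\R^3$ with $\Cx\times\R$ and write $s=(\zeta,s_3)$.
Direct calculation gives
\[
Mm\equiv\bigl(-d_1^2(m_1+im_2)t^2+d_0d_1m_3t,\ d_0d_1m_1t\bigr).
\]
Modulo constants, $\cN_0$ therefore consists of the functions $(\xi_2t^2+\xi_1t,\ \xi_3t)$ with
\begin{equation}
\label{eq:xi}
\xi_2\in\Cx,\qquad \xi_1\in d_0\R,\qquad \xi_3=-(d_0/d_1)\re\xi_2.
\end{equation}

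Suppose first that $\zeta^{(3)}\ne0$.
From $\zeta^{(3)}(t+\alpha)=\lambda e^{i\vartheta}\zeta^{(3)}(t)$ we get $\lambda e^{i\vartheta}=e^{\rho\alpha}$ for a constant $\rho=\mu+ik_3$.
Thus \eqref{eq:powers} holds in $\cN_0$, with $k=(0,0,k_3)$.
The operator $D-\mu$ acts on coefficients by
\begin{equation}
\label{eq:action}
(\xi_2,\xi_1,\xi_3)\mapsto(-\rho\xi_2,\ 2\xi_2-\rho\xi_1,\ -\mu\xi_3).
\end{equation}
Let $(\xi_2,\xi_1,\xi_3)$ represent $(D-\mu)s$.
All of its iterates must satisfy \eqref{eq:xi}.
\begin{itemize}
\item If $d_0=0$, then $\xi_1=\xi_3=0$, and the first iterate gives $\xi_2=0$. This is family I.
\item If $d_0\ne0$ and $k_3=0$, then $\rho=0$ and $\xi_2$ is real. This is family III.
\item If $d_0\ne0$ and $k_3\ne0$, then $\rho=ik_3$. Two iterates give $\re(\rho\xi_2)=\re(\rho^2\xi_2)=0$, so $\xi_2=\xi_3=0$. Both $\xi_1$ and $\rho\xi_1$ are then real, so $\xi_1=0$. This is family I.
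\end{itemize}

It remains to treat $\zeta\equiv q_2t^2+q_1t$.
If $d_0=0$, then \eqref{eq:accel} is equivalent to
\begin{equation}
\label{eq:spinup}
q_1+2\alpha q_2=\lambda e^{i\vartheta}q_1,\qquad \dot s_3(t+\alpha)=\lambda\dot s_3(t).
\end{equation}
When $q_2\ne0$, we have $q_1\ne0$, and $\lambda^2$ is a quadratic polynomial in $\alpha$.
It is not an exponential, so $\dot s_3=0$, which is family IV.
When $q_2=0$ and $q_1\ne0$, we have $\lambda=1$ and $\dot s$ is constant.
When $q_2=q_1=0$, we have $\ddot s=\mu\dot s$.
Both of these are family I with $k=0$.

If $d_0\ne0$, then \eqref{eq:accel} and \eqref{eq:xi} show that $\ddot s_3$ is constant and that
\[
\alpha\ddot s_3=-\frac{d_0}{d_1}\re\bigl((e^{-i\vartheta}-1)q_2\bigr),\qquad
\im\bigl(e^{-i\vartheta}(q_1+2\alpha q_2)-q_1\bigr)=0.
\]
If $q_2=0$ or $\vartheta$ vanishes identically, then $\ddot s_3=0$ and $q_2$ is real, which is family III.
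Otherwise $\vartheta$ fills an interval, and the first equation forces $\ddot s_3\ne0$.
Use it to eliminate $\alpha$ from the second.
The result is a trigonometric polynomial in $\vartheta$ whose second harmonic is a nonzero multiple of $\im(q_2^2e^{-2i\vartheta})$.
It cannot vanish on an interval.

\medskip
\emph{Case 3: $\omega$ is constant.}
Now $M$ is constant.
If $\omega=0$, then $\dot s(t+\alpha)=\lambda P\dot s(t)$.
Either $\dot s=0$ or Lemma~\ref{lem:similar} applies, and we obtain family I.

Let $\nu=|\omega|>0$, and take $n$ as in family V.
Modulo constants, $\cN=\{\re(\rho ne^{i\nu t}):\rho\in\Cx\}$.
The function $w=s^{(3)}+\nu^2\dot s$ therefore satisfies $w(t+\alpha)=\lambda Pw(t)$.

Suppose that $w\ne0$, so that $\lambda=e^{\mu\alpha}$.
If $P=e^{\alpha k^\wedge}$ for some $k$, then \eqref{eq:powers} gives $(D-\mu)s\equiv\re(\rho ne^{i\nu t})$ and $\rho\,k\times n\in\Cx n$.
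Either $\rho=0$, which is family I, or $k$ is parallel to $\omega$, which is family II.

If $P$ is not of this form, Lemma~\ref{lem:similar} gives $w=e^{\mu t}w_0$, and $P$ rotates about $w_0$ through an angle $\vartheta$ that is not linear in $\alpha$.
Then $s\equiv\phi(t)w_0+\re(ze^{i\nu t})$ with $\ddot\phi=\mu\dot\phi$, and \eqref{eq:accel} gives
\begin{equation}
\label{eq:resonant}
e^{(i\nu-\mu)\alpha}P^\T z-z\in\Cx n.
\end{equation}
If $z\in\Cx n$, we have family II with $k=0$.
Suppose that $z\notin\Cx n$.
The span of the vectors $P^\T z$ is invariant under rotations about $w_0$, and it is either $\Cx z$ or the plane $\spn_{\Cx}\{z,n\}$.
A plane in $\Cx^3$ contains at most two lines on which $x\cdot x=0$.
So in the second case the line $\Cx n$ is also invariant.
In both cases, $P^\T z-e^{ij\vartheta}z\in\Cx n$ for a fixed $j\in\{0,\pm1\}$.
Now \eqref{eq:resonant} gives $e^{(i\nu-\mu)\alpha+ij\vartheta}=1$, which forces $\vartheta$ to be linear, a contradiction.

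Finally, suppose that $w=0$.
Then $s\equiv\re(ze^{i\nu t})$, and \eqref{eq:accel} becomes
\begin{equation}
\label{eq:ellipse}
e^{i\nu\alpha}P^\T z=\lambda z+\rho n,\qquad\rho\in\Cx.
\end{equation}
Write $z=z_+n+z_0\,\omega/\nu+z_-\bar n$, so that $z_-=n\cdot z$.
The dot product of each side of \eqref{eq:ellipse} with itself gives
\begin{equation}
\label{eq:square}
e^{2i\nu\alpha}\,z\cdot z=\lambda^2z_0^2+2\lambda z_-(\lambda z_++\rho).
\end{equation}
If $z\cdot z=0$, then $s$ is constant or moves uniformly on a circle, which is family I with $\mu=0$.
If $z_0=0$, we have family II with $k=\omega$ and $\mu=0$.
Assume that neither holds.
Then $z_-\ne0$, since otherwise \eqref{eq:square} gives $e^{2i\nu\alpha}=\lambda^2$.
Also $z$ is not a complex multiple of a real vector, since the component of \eqref{eq:ellipse} along $\omega$ would then make $e^{i\nu\alpha}$ real.
Hence $z\times\bar z\ne0$, and we have family V.

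In this last situation, $\lambda$ cannot be identically one.
If it were, the norm of \eqref{eq:ellipse} would give $|z_++\rho|=|z_+|$.
By \eqref{eq:square}, $|e^{2i\nu\alpha}z\cdot z-z_0^2|$ would be constant, which is impossible when $z\cdot z$ and $z_0$ are both nonzero.
This completes the proof of necessity.

\subsection{Sufficiency}

We construct solutions of \eqref{eq:gyro} and \eqref{eq:accel} that tend to $(\mathbf I,1,0,0)$, and then adjust them to satisfy \eqref{eq:constraint}.
Lemma~\ref{lem:shift} then applies.

For family I, take $P=e^{\alpha k^\wedge}$, $\lambda=e^{\mu\alpha}$, and $m=\gamma=0$.

For family II, take the same $P$ and $\lambda$.
The vector $C(\omega+k)$ is constant, and
\[
D(Mm)=-M(k\times m),\qquad D(C^\T\gamma)=-C^\T\bigl(C(\omega+k)\times\gamma\bigr).
\]
So $\cN$ is $D$-invariant.
Since $(D-\mu)s\in\cN$, the function $e^{\alpha(D-\mu)}s-s$ lies in $\cN$ and is $O(\alpha)$.
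This gives \eqref{eq:accel} with $m,\gamma=O(\alpha)$.

For family III, take $P=\mathbf I$, $\lambda=1$, and $\gamma=0$.
By \eqref{eq:action} with $\rho=\mu=0$, the subspace of $\cN_0$ on which $\xi_2$ is real is closed under differentiation.
It contains $\dot s$, and hence $s(\cdot+\alpha)-s$.

For family IV, define $\lambda$ and $\vartheta$ by \eqref{eq:spinup}.

For family V, we must solve \eqref{eq:ellipse}.
Given $(\lambda,\alpha)$ near $(1,0)$, define $\rho$ by \eqref{eq:square} and put $z'=\lambda z+\rho n$.
Then
\[
4|z_-|^2|z'|^2=\Bigl[\bigl(|z_0|^2+2|z_-|^2\bigr)^2\lambda^2+|z\cdot z|^2\lambda^{-2}\Bigr]
-2\re\bigl(e^{2i\nu\alpha}(z\cdot z)\bar z_0^{\,2}\bigr).
\]
We seek $|z'|=|z|$.
If the bracket has a nonzero derivative at $\lambda=1$, this can be solved for $\lambda$ for every small $\alpha$.
Otherwise the bracket has a strict minimum there.
Solutions with $0\ne\alpha\to0$ and $\lambda\to1$ then exist unless the remaining term has a strict local minimum at $\alpha=0$.
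Failure thus requires
\[
|z\cdot z|=|z_0|^2+2|z_-|^2,\qquad (z\cdot z)\bar z_0^{\,2}>0.
\]
Multiply $z$ by a phase so that $z_0$ is real.
Since $z\cdot z=z_0^2+2z_+z_-$, these conditions give $z_+=\bar z_-$.
Then $z$ is real, which is excluded.
So there are solutions for which the real and imaginary parts of $z'$ have the same Gram matrix as those of $e^{i\nu\alpha}z$.
Both pairs are linearly independent.
A unique rotation $P$ maps the first pair to the second, and $P\to\mathbf I$.

For family VI, take $P=e^{\alpha k^\wedge}$, which satisfies \eqref{eq:gyro} because $\dot\omega\equiv k\times\omega$.
Define real $\lambda$ and $\rho$ by $e^{-\alpha k^\wedge/2}w=\lambda w+\rho x$.
The vector $Cx$ is constant, so we can put $\gamma=\rho Cx$ and $m=0$.
The conditions on $w$ give $|\lambda g-\gamma|=|\lambda w+\rho x|=|g|$.

For the families listed under (M1) and (M2), these solutions have $\lambda=1$.
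The gravity constraint already holds for families III and VI, and for family I with $\mu=0$.
In every other case, either $\omega=0$, and we put $a=g$, or the rotation has an axis $a$ as in Definition~\ref{def:borderline}.
If the rotation is not borderline, then $a\cdot g\ne0$ and $C^\T a\in\cN_0$.
Indeed, $C^\T a$ is constant except for a regular precession, where
\[
Mk\equiv\bigl(k\cdot(\omega+k)\bigr)\,C^\T a
\]
with a nonzero constant factor.
We may therefore replace $\gamma$ by $\gamma+\epsilon a$, at the cost of an $O(\epsilon)$ change in $m$.
At the trivial solution, the derivative of $|\lambda g-\gamma-\epsilon a|^2$ in $\epsilon$ is $-2a\cdot g\ne0$.
The implicit function theorem gives $\epsilon\to0$ for which \eqref{eq:constraint} holds.
This completes the proof of Theorem~\ref{thm:classification}. \hfill$\square$

\medskip
The restriction on borderline rotations cannot simply be dropped.
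Take family IV with a horizontal axis and with $q_2\ne0$ perpendicular to $q_1$.
Then \eqref{eq:spinup} gives $\lambda>1$ for $\alpha\ne0$, and $\gamma\perp g$ by Lemma~\ref{lem:gravity}.
The constraint \eqref{eq:constraint} fails, so this trajectory is informative.

\subsection{The Measurement Jacobian}

The linearized test does not recover the classification.
Consider
\[
\omega(t)=(0,0,t),\qquad s(t)=(t^3,0,0).
\]
Here $\dot s\equiv Mm_0$ with $m_0=(-3,0,0)$.
The choice $(P,\lambda,m,\gamma)=(\mathbf I,1,\alpha m_0,0)$ satisfies the shift equations up to $O(\alpha^2)$.
The construction in Lemma~\ref{lem:shift} then gives a smooth curve of tuples, with delay $\tau-\alpha$, whose outputs agree with the true output to first order.
For any measurement times in the open observation interval, the stacked Jacobian thus has a null vector with a nonzero delay component.
Yet the motion belongs to none of the six families.
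It is informative in all three models, and the bound in Theorem~\ref{thm:converse}(a) holds.

\subsection{Practical Examples}

\begin{itemize}
\setlength{\itemsep}{2pt}
\item \emph{Constant inputs.} The trajectories of~\cite{KKG} belong to family I. Constant angular velocity combined with constant body velocity or constant global acceleration~\cite{Yang2019} gives $s\in\cN$, and belongs to family II.
\item \emph{Ramp inputs.} If $\omega$ and $s$ are affine in time, the biases and the initial condition absorb a shift. Such motions are uninformative even for full-state measurements. The fixed-bias hypothesis in~\cite[Theorem 3]{KKG} is therefore essential.
\item \emph{Tumbling bodies.} A torque-free axisymmetric body in free fall has $\dot\omega=k\times\omega$ and $s=Mm_0$, where $m_0$ locates the IMU relative to the centre of mass. It belongs to family II, although its rotation axis may change continually.
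\item \emph{Scale ambiguities.} In family VI, and in family IV with $q_2\ne0$, the factor $\lambda$ is not exponential in $\alpha$. The compensating changes of scale therefore do not form a one-parameter subgroup indexed by the shift.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

We showed that, in an analytic system with a bounded measurable input, a delay can be locally hidden only by an analytic measurement history and a continuous symmetry.
In every other case it obeys a local H\"older bound.
For an IMU and a pose sensor with unknown extrinsics and biases, this reduces the search for uninformative trajectories to the explicit families of Theorem~\ref{thm:classification}.

Several questions remain.
When gravity is known, we have not decided every listed trajectory with a borderline rotation.
We have also not treated the model in which scale and gravity magnitude are both unknown.
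Our sufficiency results apply to any finite set of interior measurement times, but necessity uses a continuous measurement history, and sampling can add ambiguities.
Finally, a bound on the H\"older exponent for particular sensors would quantify how accurately the delay can be recovered when the Jacobian is singular.

\end{document}
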